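# The Price of Few Extreme Points in the Elicitation of Generalized Gini Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the incremental elicitation of the weights of a generalized Gini function in the multiagent knapsack problem. The minimax regret can be computed by solving one mixed integer program for each extreme point of the set of weights compatible with the answers, plus one more. We ask how many queries it costs to keep these extreme points few. Consider deterministic questionnaires for $n$ agents that ask $q$ comparisons of possibly fictitious utility vectors and never have more than $V$ extreme points. When $V\ge n^5$ and $(\log V)^2\le\min(n,q)$, we prove that the best worst-case regret, relative to the utility scale, is of order
$$2^{-\Theta(q/n)}\left(\frac{\log(2+n/q)}{\log V}\right)^2 .$$
The upper bound is attained by an explicit questionnaire that ignores the instance, and the lower bound holds even for questionnaires tailored to it. In particular, relative regret $1/\log^3 n$ is reachable with $O(\log^3 n)$ queries, but takes $\Theta(n\log\log n)$ queries under any fixed polynomial budget $V=n^b$, $b\ge5$.

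## 1 Introduction

Generalized Gini functions evaluate a collective decision by a weighted sum of individual utilities in which poorer agents receive larger weights (Weymark 1981). The weights express the attitude of a Decision Maker (DM) towards inequality, and usually have to be learned from her answers to comparison queries. These answers define a polytope $A$ of possible weights. Elicitation can stop once some solution has small regret throughout $A$.

Bourdache and Perny (2019) made this approach operational for the multiagent knapsack problem by enumerating the extreme points of $A$. Their procedure consumes two resources: the DM pays for each query, and the solver pays for each extreme point. They bound the first resource. With $n$ agents, their strategy S2 reaches relative regret $\delta$ within $n\lceil\log(1/\delta)\rceil$ queries. They leave open the design of informative questionnaires that also control the second.

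We ask whether the two resources conflict, and if so at what rate one can be exchanged for the other. They do conflict. For $q$ queries and a budget of $V$ extreme points, with $V\ge n^5$ and $(\log V)^2\le\min(n,q)$, we determine the best guaranteed regret up to a constant factor and a constant in the exponent of $2^{-q/n}$. Under a polynomial budget $V=n^b$ with fixed $b\ge5$, for large $n$ and small $\delta$, the optimal number of queries is of order
$$n^{1-\Theta(\sqrt\delta)}\,\log\Big(2+\frac1{\delta\log^2 n}\Big).$$
Thus a transition occurs around $\delta=1/\log^2 n$. Well above this value, $o(n)$ queries suffice. For $\delta\le1/\log^3n$, no questionnaire with polynomially many extreme points improves on the order of the bound known for S2.

Section 2 gives the model and Section 3 discusses earlier work. Section 4 shows that the extreme points created by S2 are a real computational obstacle. Section 5 presents our questionnaire, Section 6 proves the lower bound, and Section 7 derives the trade-off.

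## 2 Questionnaires for the Multiagent Knapsack Problem

An instance has $n\ge2$ agents, $p$ items with positive weights, and a capacity. Each agent gives each item a utility in $[0,M]$, and utilities are additive. Let $X\subseteq[0,pM]^n$ be the set of utility vectors of feasible knapsacks. The DM maximizes $f_\alpha(x)=\sum_i\alpha_ix_{(i)}$, where $x_{(1)}\le\dots\le x_{(n)}$ and $\alpha$ is an unknown point of the simplex
$$A_0=\{\alpha:\ 1=\alpha_1\ge\alpha_2\ge\dots\ge\alpha_n\ge0\}.$$
For $A\subseteq A_0$, the *minimax regret* is
$$\mathrm{MMR}(A)=\min_{x\in X}\max_{\alpha\in A}\max_{y\in X}\{f_\alpha(y)-f_\alpha(x)\}.$$
Following the normalization of Bourdache and Perny, we call $\mathrm{MMR}(A)/(npM)$ the *relative regret* of $A$.

A query presents two vectors $x,y\in[0,M]^n$, which need not belong to $X$. The DM answers $f_\alpha(x)\ge f_\alpha(y)$ or $f_\alpha(x)\le f_\alpha(y)$, breaking ties arbitrarily, and $A$ is intersected with the corresponding halfspace. Any affine inequality in $\alpha$ can be submitted in this way. Indeed, since $\alpha_1=1$, it can be written $\sum_ib_i\alpha_i\ge0$, and we take $y_i=iM/(n+1)$ and $x=y+\varepsilon b$ for a small $\varepsilon>0$.

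A *questionnaire* is a deterministic adaptive sequence of queries, which may depend on the instance. Let $\delta^*(n,q,V)$ be the least relative regret that can be guaranteed, on every instance with $n$ agents, by questionnaires that ask at most $q$ queries and whose sets $A$ always have at most $V$ extreme points. Logarithms are in base 2.

**Lemma 1.** *If each prefix sum $\alpha_1+\dots+\alpha_i$ varies by at most $D$ over $A$, then $\mathrm{MMR}(A)\le4DpM$.*

*Proof.* For $\alpha,\alpha'\in A$, let $P_i=\sum_{j\le i}(\alpha_j-\alpha'_j)$. For $x\in X$,
$$|f_\alpha(x)-f_{\alpha'}(x)|=\Big|P_nx_{(n)}-\sum_{i<n}P_i\,(x_{(i+1)}-x_{(i)})\Big|\le2DpM.$$
Hence a solution that is optimal for $\alpha'$ has regret at most $4DpM$ for $\alpha$. □

## 3 Related Work

Elicitation driven by minimax regret was developed by Boutilier et al. (2006), among others. Extreme points of the weight polytope are used for combinatorial problems by Bourdache and Perny (2019), whose bound for S2 is the result closest to ours, and by Benabbou and Lust (2019). More recent query bounds concern coordinate-wise cuts (Wei, Liu, and Xu 2026) and exact linear optimization from comparisons of feasible solutions (Cohen-Addad et al. 2025). We know of no earlier trade-off between queries and extreme points.

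The idea of keeping a simplex is old. The set $A_0$ is a Kuhn simplex, and the folding step of Section 5 is its classical bisection (Maubach 1995; Traxler 1997). Kelner (2020) uses simplex bisection to learn halfspaces. Such methods cannot give sublinear query counts here, because cutting a simplex into two simplices removes only one vertex at a time.

Our questionnaire also uses two other known ideas: the subdivision of a product of simplices into order polytopes (Stanley 1986), and the balancing of sums by pairing oppositely sorted lists (see Coffman and Yannakakis 1984). The square in our formula is the familiar second-order accuracy in the approximation of convex functions (Bronshtein 1976).

The lower bound relies on Maurey's sampling argument (Pisier 1981). It is akin to the fact that a polytope with few vertices fills little of a ball (Bárány and Füredi 1987; Carl and Pajor 1988).

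## 4 Why Extreme Points Must Be Controlled

If $A$ has $V$ extreme points, then $\mathrm{MMR}(A)$ is obtained from $V+1$ mixed integer linear programs (Bourdache and Perny 2019, Proposition 3). Strategy S2 keeps an interval for each of $\alpha_2,\dots,\alpha_n$ and repeatedly halves a longest one. Put $\varepsilon=2^{-\lceil\log n\rceil}$ and $l_j=1-(j-1)\varepsilon$. After $(n-1)\lceil\log n\rceil$ queries, S2 may reach the cube
$$A^{\square}=\{1\}\times\prod_{j=2}^n[l_j,l_j+\varepsilon]\subseteq A_0,$$
which has $2^{n-1}$ extreme points. The next result shows that no polynomial-time use of a solver computes the minimax regret on this set, unless the polynomial hierarchy collapses.

**Proposition 1.** *Given an instance and a number $\Delta$, deciding whether $\mathrm{MMR}(A^\square)\le\Delta$ is $\Sigma_2^p$-hard.*

*Proof.* Consider a knapsack problem with $d$ items of integer weights $w_j$, an integer capacity $W$, and profits ranging independently over intervals $[a_j,b_j]$. Deciding whether its minimax regret is at most $\Delta$ is $\Sigma_2^p$-complete (Deineko and Woeginger 2010).

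Let $n=d+1$ and index the items by $j=2,\dots,n$. Put $\nu_j=(b_j-a_j)/\varepsilon$ and $\mu_j=a_j-l_j\nu_j$. As $\alpha$ ranges over $A^\square$, the numbers $\mu_j+\nu_j\alpha_j$ range independently over the profit intervals.

Give item $j$ the weight $w_j+W+1$, add $d$ fillers of weight $W+1$, and take the capacity $d(W+1)+W$. At most $d$ items fit. The knapsacks with exactly $d$ items are the originally feasible sets, completed by fillers.

Let $H=1+2\sum_j(|\mu_j|+\nu_j)$. Every item gives $iH$ to agent $i$. In addition, item $j$ gives $\mu_j$ to agent 1 and $\nu_j$ to agent $j$. All utilities are positive, and agents are sorted by index in every knapsack $S$. So the value of $S$ is
$$|S|\,H\sum_ii\alpha_i+\sum_{j\in S,\ j\text{ not a filler}}(\mu_j+\nu_j\alpha_j).$$
For every $\alpha$, any knapsack with $d$ items beats any smaller one. The two minimax regrets therefore coincide. □

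## 5 A Questionnaire with Few Extreme Points

Fix integers $1\le k<n$, $m\ge1$ and $R\ge0$. We sweep the weights from left to right and cut them into $O(k)$ blocks. Each block is merged with the part already treated as soon as it has been cut. Merging eliminates extreme points, and it is arranged so that the errors of different blocks cancel.

A *block* is a simplex $\{\ell\ge\alpha_{a+1}\ge\dots\ge\alpha_{a'}\ge\ell'\}$. Its *area* is $(a'-a)(\ell-\ell')$. A *tail* is a set $\Gamma(a,\ell)=\{\ell\ge\alpha_{a+1}\ge\dots\ge\alpha_n\ge0\}$. Thus $A_0=\{1\}\times\Gamma(1,1)$. We use three operations.

**Cutting.** Let $\eta=1/k^2$ and $w=\lceil n/k\rceil$.

**Lemma 2.** *Let $a<n$ and let $\ell$ be a positive multiple of $\eta$. With at most $3\lceil\log n\rceil$ queries, $\Gamma(a,\ell)$ can be reduced to a product $B\times B'\times\Gamma(a'',\ell'')$ with the following properties.*

1. *$B$ and $B'$ are blocks of area at most $n/k^2$, possibly without coordinates.*
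2. *Unless $a''=n$, the level $\ell''$ is a positive multiple of $\eta$, and $a''\ge a+w$ or $\ell''<\ell-1/k$.*
3. *Every intermediate set has at most $n^3$ extreme points.*

*Proof.* Let $i_0=\min(a+w,n)$ and $\bar t=\min(k,\ell/\eta-1)$. We perform three binary searches.

- Find $t\in\{0,\dots,\bar t\}$ such that $\alpha_{i_0}\le\ell-t\eta$ and, if $t<\bar t$, also $\alpha_{i_0}\ge\ell-(t+1)\eta$. Put $\ell'=\ell-t\eta$ and $\ell''=\ell'-\eta$.
- Find $a'$ with $a\le a'<i_0$ such that $\alpha_i\ge\ell'$ for $a<i\le a'$ and $\alpha_i\le\ell'$ for $i>a'$. If $t=0$, take $a'=a$ without asking.
- Find $a''\ge a'$ such that $\alpha_i\ge\ell''$ for $a'<i\le a''$ and $\alpha_i\le\ell''$ for $i>a''$. If $t<\bar t$, search only among $a''\ge i_0$. If $\ell''=0$, take $a''=n$ without asking.

The inequalities found in the last two searches imply all the answers. The resulting set is therefore the announced product, with $B$ between the levels $\ell$ and $\ell'$, and $B'$ between $\ell'$ and $\ell''$. Their areas are at most $(w-1)k\eta\le n/k^2$ and $n\eta=n/k^2$.

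If $t<\bar t$, then $a''\ge i_0$. If $t=\bar t$, then $\ell''=0$ or $t=k$. This proves the second property.

At any moment, the set is described by monotonicity and by bounds on single coordinates involving at most four constants: $0$, $\ell$ and two others. Each coordinate of an extreme point equals one of these constants, since otherwise a maximal run of equal coordinates could be moved both up and down. There are at most $\binom{n+2}{3}\le n^3$ such monotone vectors. □

**Folding.** This is the classical bisection, for which we include a proof.

**Lemma 3.** *With $Rd$ queries, a block with $d$ coordinates and levels $\ell>\ell'$ can be reduced to a simplex on which each coordinate varies by at most $2^{-R}(\ell-\ell')$. Every intermediate set has at most $d+1$ extreme points.*

*Proof.* Rescale the block to $0\le y_1\le\dots\le y_d\le1$. During a round, the current set is described by a chain of $d+1$ inequalities
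$$0\le t_1\le\dots\le t_r\le y_i\le\dots\le y_j\le1-t_r .$$
Here $t_0=0$, and $t_1,\dots,t_r$ stand for the other variables, each in the form $y$ or $1-y$.

Ask whether $y_i\le1-y_j$. If so, put $t_{r+1}=y_i$; otherwise put $t_{r+1}=1-y_j$. The answer turns the chain into one of the same form with $r+1$ in place of $r$. A bounded set defined by $d+1$ inequalities in $\mathbb R^d$ has at most $d+1$ extreme points.

After $d$ queries we have $0\le2t_1\le\dots\le2t_d\le1$. The range of each variable has been halved, and we start again with the variables $2t_1,\dots,2t_d$. □

**Example 1.** *Let $\alpha=(1,0.7,0.4)$ and fold $A_0$ once. The first answer is $\alpha_2+\alpha_3\ge1$, which means that the DM prefers $(0,2,2)$ to $(1,1,1)$. The second is $\alpha_3\le1/2$. The pair $(\alpha_2,\alpha_3)$ is now confined to the triangle with vertices $(1,0)$, $(1,\frac12)$, $(\frac12,\frac12)$. Two queries of S2 give the square $[\frac12,1]\times[0,\frac12]$.*

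**Merging.** A *packet system* of a polytope $U$ is a list of nonempty finite sets $G_1,\dots,G_r$ such that:

- $U$ is the convex hull of their union;
- there are affine functions $\varphi_1,\dots,\varphi_r$ with $\varphi_u=1$ on $G_u$ and $\varphi_u=0$ on the other packets.

Necessarily $r\le\dim U+1$. Any partition of the vertices of a simplex is a packet system. Reordering packets, or replacing two packets by their union, gives another packet system.

**Lemma 4.** *Let $G_1,\dots,G_r$ and $H_1,\dots,H_s$ be packet systems of $U$ and $\Sigma$. With at most $r+s$ queries, $U\times\Sigma$ can be reduced to a polytope with a packet system $(G_u\times H_v)$, where $(u,v)$ follows a path from $(1,1)$ to $(r,s)$ that increases one index by 1 at each step. The extreme points of every intermediate set lie in $(\bigcup_u G_u)\times(\bigcup_v H_v)$.*

*Proof.* Let $\varphi_u$ and $\psi_v$ be the affine functions of the two systems, and let $\Phi_u$ and $\Psi_v$ be their partial sums. Merge the sorted lists $\Phi_1\le\dots\le\Phi_{r-1}$ and $\Psi_1\le\dots\le\Psi_{s-1}$ in the usual way, using one query per comparison.

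Let $(g,h)\in U\times\Sigma$ satisfy the answers obtained so far. Write $g=\sum_u\varphi_u(g)g_u$ and $h=\sum_v\psi_v(h)h_v$, with $g_u\in\operatorname{conv}G_u$ and $h_v\in\operatorname{conv}H_v$. For $\tau\in(0,1)$, let $u(\tau)$ be the least $u$ with $\Phi_u(g)\ge\tau$, and define $v(\tau)$ likewise. Then
$$(g,h)=\int_0^1\big(g_{u(\tau)},h_{v(\tau)}\big)\,d\tau .$$
On $G_{u(\tau)}\times H_{v(\tau)}$, the function $\Phi_u$ equals $\mathbf 1[\Phi_u(g)\ge\tau]$ and $\Psi_v$ equals $\mathbf 1[\Psi_v(h)\ge\tau]$. So this product satisfies all the answers too. Hence the current set is always the convex hull of the products $G_u\times H_v$ that satisfy the answers.

At the end, $G_u\times H_v$ satisfies the answers exactly when $\Phi_1,\dots,\Phi_{u-1},\Psi_1,\dots,\Psi_{v-1}$ form an initial segment of the merged list. These pairs form the path. The required affine functions are the consecutive differences of the merged list, completed by 0 and 1. □

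**Algorithm.** Let $\rho=2^{-R}n/k^2$, and let $\sigma(\cdot)$ denote the sum of the coordinates of a vector. On a block obtained by cutting and then folded $R$ times, any sum of distinct coordinates varies by at most $\rho$. Each packet carries an integer label that approximates $\sigma$ on it.

> **Algorithm 1**
>
> 1. Let $U=\{1\}$, with one packet of label 0. Let the tail be $\Gamma(1,1)$.
> 2. While the tail has a coordinate, cut it (Lemma 2) and apply steps 3–6 to each new block that has a coordinate, from left to right.
> 3. Fold the block $R$ times (Lemma 3), obtaining a simplex $\Sigma$.
> 4. Give each vertex $z$ of $\Sigma$ the label $\lfloor\frac k\rho(\sigma(z)-\min_\Sigma\sigma)\rfloor\in\{0,\dots,k\}$. Group vertices with equal labels into as few packets of size at most $m$ as possible.
> 5. Sort the packets of $U$ by increasing label and those of $\Sigma$ by decreasing label. Merge them (Lemma 4), and call the result $U$. The label of a product is the sum of the two labels.
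> 6. Unite packets of $U$ with equal labels in pairs, leaving at most one packet of each label unpaired.

**Proposition 2.** *Algorithm 1 asks at most*
$$Rn+2n/m+30k^2+6k\lceil\log n\rceil$$
*queries. The set $A$ never has more than $n^4(2m)^{4k}$ extreme points. On every instance, the final relative regret is at most $24\cdot2^{-R}/k^2$.*

*Proof.* Fewer than $k$ cuts can advance $a$ by $w$, and fewer than $k$ can lower $\ell$ by more than $1/k$. So there are at most $2k$ cuts and at most $4k$ blocks. Let $U_b$ be the polytope $U$ after $b$ blocks.

*Regret.* Any two labels of $U_b$ differ by at most $k$. Indeed, by induction, along the path of Lemma 4 the first summand of the label increases by at most $k$ in total, while the second decreases by at most $k$ in total.

Each block contributes a rounding error in $[0,1)$. So there is a number $\sigma_b$ such that every point $g$ of a packet $G$ of $U_b$ satisfies
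$$0\le\tfrac k\rho\big(\sigma(g)-\sigma_b\big)-\mathrm{label}(G)\le b .$$
Thus $\sigma$ varies by at most $(k+b)\rho/k\le5\rho$ on $U_b$. A prefix sum ending in block $b+1$ is the sum of $\sigma$ on $U_b$ and of some coordinates of that block. It therefore varies by at most $6\rho$ on the final set, and Lemma 1 gives the regret bound.

*Extreme points.* The packets of $U_b$ have size at most $(2m)^b$, and there are at most $n$ of them. During a cut, $A$ is the product of $U$ and a set with at most $n^3$ extreme points. At other times, by Lemmas 3 and 4, each extreme point of $A$ consists of a point in a packet of $U$ and one vertex from each of at most three simplices. Each of these simplices has at most $n$ vertices. The bound follows in both cases.

*Queries.* Cutting costs at most $6k\lceil\log n\rceil$ queries and folding at most $Rn$. A block with $d_b$ coordinates yields $s_b\le d_b/m+k+2$ packets, so
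$$S:=\sum_bs_b\le n/m+12k^2 .$$
The number $r_b$ of packets of $U_b$ satisfies $r_0=1$ and $r_b\le(r_{b-1}+s_b+k)/2$. Summing over the blocks, $Z:=\sum_br_{b-1}$ satisfies $Z\le1+(Z+S+4k^2)/2$, whence $Z\le S+6k^2$. Merging costs at most $Z+S\le2n/m+30k^2$ queries. □

## 6 A Lower Bound for All Questionnaires

The final sets of a questionnaire with $q$ queries are at most $2^q$ polytopes that cover $A_0$. This is the only property we use. The bound therefore applies to strategies that depend on the instance, such as the current solution strategy, and to strategies that replace $A$ by a larger polytope inside $A_0$. From now on, write
$$L=\log V,\qquad\kappa=\frac{L}{\log(2+n/q)} .$$

**Proposition 3.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge16$, $V\ge n$ and $L^2\le\min(n,q)$. There is an instance with $n$ agents and unit weights such that any cover of $A_0$ by at most $2^q$ polytopes contained in $A_0$, each with at most $V$ extreme points, has a member of relative regret at least $c\,2^{-Cq/n}\kappa^{-2}$.*

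The proof shows that a small regret forces the extreme points to decrease by many small steps. A few of them then suffice to describe a weight vector approximately, and a counting argument concludes.

**The instances.** Let $h$ be the power of two with $n/4<h\le n/2$, and let $n_0=n-h$. Call the first $n_0$ agents *poor*. For a divisor $K$ of $h$, split the other agents into $K$ consecutive *classes* of size $s=h/K$. Choose thresholds $\theta_{jt}\in[0,1]$ for $1\le j\le K$ and $1\le t\le T$.

There are $KT$ *tests* $(j,t)$ and $KT$ fillers. All have weight 1, and the capacity is $KT$. The utilities are as follows, so that $M=2$ and $p=2KT$.

- Every item gives $j/K$ to each agent of class $j$, for every $j$.
- A filler gives $s/n_0$ to each poor agent.
- The test $(j,t)$ gives $(1-\theta_{jt})s/n_0$ to each poor agent, and an additional 1 to each agent of class $j$.

Filling a knapsack never lowers its value, so we consider only full knapsacks. Any set $S$ of tests can be completed by fillers. In a full knapsack, poor agents receive at most $T$, and agents of class $j$ receive between $jT$ and $(j+1)T$. Agents are therefore sorted by index.

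Let $F=\{\alpha\in A_0:\alpha_{n_0}=1\}$, and let $\bar\alpha_j$ be the mean of $\alpha$ over class $j$. For $\alpha\in F$, the value of $S$ is a term independent of $S$ plus $s\sum_{(j,t)\in S}(\bar\alpha_j-\theta_{jt})$.

Say that a test is *wrong* for $\alpha$ if it lies in $S$ although $\bar\alpha_j<\theta_{jt}$, or outside $S$ although $\bar\alpha_j>\theta_{jt}$. Since $s/(npM)\ge1/(16K^2T)$, a set $A$ of relative regret at most $\delta$ admits one set $S$ such that
$$\sum_{(j,t)\text{ wrong for }\alpha}|\bar\alpha_j-\theta_{jt}|\le16K^2T\delta\qquad\text{for all }\alpha\in A\cap F.\tag{1}$$

Put $z_j=1-j/K$. The instance $I_K$ has $T=2$. Its thresholds are $z_j-1/K$ and $z_j+2/K$ for $1<j<K$, and 0 for the two remaining classes.

**Extreme points have small jumps.** The *jumps* of $v\in A_0$ are the numbers $\lambda_i(v)=v_i-v_{i+1}$, where $v_{n+1}=0$. They form a probability vector $\lambda(v)$. Call $\alpha$ *balanced* if its jumps sum to $1/K$ in every class. In that case $\alpha\in F$ and $z_j\le\bar\alpha_j\le z_j+1/K$.

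**Lemma 5.** *Suppose that $A$ contains a balanced vector and has relative regret at most $\delta$ on $I_K$. Then, for every $v\in A\cap F$, the jumps of $v$ of size at least $16/K$ sum to at most $128\delta K^2+4/K$.*

*Proof.* Let $\alpha\in A$ be balanced and let $S$ satisfy (1). Call class $j$ *stray* if $|\bar v_j-z_j|>3/K$. For a stray class with $1<j<K$, one of its thresholds separates $\bar\alpha_j$ from $\bar v_j$ and is at distance at least $1/K$ from both. The corresponding test is wrong for $\alpha$ or for $v$. Applying (1) to both vectors shows that there are at most $64\delta K^3+2$ stray classes.

Consider a jump $a=v_i-v_{i+1}\ge16/K$. By monotonicity, the open interval $(v_{i+1},v_i)$ contains $\bar v_j$ for at most one class $j$. The interval $(v_{i+1}+3/K,\ v_i-3/K)$ contains at least $aK-7$ of the points $z_j$. So at least $aK-8\ge aK/2$ of the corresponding classes are stray. Different jumps give disjoint intervals, and the claim follows. □

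**Counting.**

**Lemma 6.** *Let $K\le N\le h$ be powers of two, $0<\gamma\le1$ and $m\ge8$. Suppose that there are $m$ probability vectors in $\mathbb R^{h/N}$, each with at most two nonzero entries, at pairwise $\ell_1$ distance at least $2\gamma$. Suppose also that*
$$q\le\frac N4\log\frac m4,\qquad K>\frac{2^{12}L}{\gamma^2\log(m/4)},\qquad K\ge\frac{32}\gamma .$$
*Then every cover as in Proposition 3 has a member of relative regret at least $\gamma/(2^{10}K^2)$ on $I_K$.*

*Proof.* Split the last $h$ indices into $N$ consecutive segments of equal length. A word in $\{1,\dots,m\}^N$ defines a balanced vector: its jumps in each segment are $1/N$ times the probability vector indicated by the corresponding letter.

A Hamming ball of radius $N/2$ contains at most $2^Nm^{N/2}$ words. A greedy choice therefore gives at least $(m/4)^{N/2}$ words at pairwise distance at least $N/2$. Call the resulting balanced vectors *targets*. Their jump vectors have at most $2N$ nonzero entries and are at pairwise $\ell_1$ distance at least $\gamma$.

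Assume that every member of the cover has relative regret less than $\gamma/(2^{10}K^2)$. Let $\alpha$ be a target and $A$ a member containing it. Write $\alpha=\mathbb E[v]$, where $v$ is a random extreme point of $A$. Jumps are nonnegative, so $\lambda(v)$ is supported in the support of $\lambda(\alpha)$. In particular $v\in F$.

Let $\tilde\lambda(v)$ be $\lambda(v)$ with all entries of size at least $16/K$ replaced by zero. Then $\|\tilde\lambda(v)\|_2^2\le16/K$, and Lemma 5 gives
$$\|\lambda(\alpha)-\mathbb E\tilde\lambda(v)\|_1<\gamma/8+\gamma/8=\gamma/4 .$$
Draw independent copies $v^1,\dots,v^t$ of $v$, where $t=\lceil512N/(K\gamma^2)\rceil\le1024N/(K\gamma^2)$. By the Cauchy–Schwarz inequality on the at most $2N$ relevant coordinates,
$$\mathbb E\Big\|\frac1t\sum_{r=1}^t\tilde\lambda(v^r)-\mathbb E\tilde\lambda(v)\Big\|_1\le\sqrt{2N}\sqrt{\frac{16}{Kt}}\le\frac\gamma4 .$$
So some $t$-tuple of extreme points of $A$ determines a vector at distance less than $\gamma/2$ from $\lambda(\alpha)$. Distinct targets need distinct tuples, and there are at most $2^qV^t$ tuples in all. Hence
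$$\frac N2\log\frac m4\le q+tL<\frac N4\log\frac m4+\frac N4\log\frac m4,$$
a contradiction. □

*Proof of Proposition 3.* The hypotheses give $1\le\kappa\le L\le q$. We distinguish two ranges of $q$.

*Case $q\le2^{-40}n$.* Choose powers of two $N\in[2^{14}q,2^{15}q)$ and $K\in(2^{13}\kappa,2^{14}\kappa]$, so that $32\le K\le N\le h$. Use the $m=h/N$ unit vectors, with $\gamma=1$. We have
$$\log(m/4)\ge\log(n/q)-19\ge\tfrac12\log(2+n/q).$$
Lemma 6 applies and gives a relative regret of at least $2^{-38}\kappa^{-2}$.

*Case $q>2^{-40}n$.* Here $L\le41\kappa$. Let $N=h/2>n/8$ and $m=2^{2+\lceil32q/n\rceil}$, so that $q\le\frac N4\log\frac m4$. Use the vectors $(i/m,1-i/m)$ for $1\le i\le m$, with $\gamma=1/m$. Let $K$ be the power of two in $(2^{12}m^2L,\ 2^{13}m^2L]$. If $K\le N$, Lemma 6 gives a relative regret of at least $2^{-36}m^{-5}L^{-2}$.

Otherwise $n<8K\le2^{16}m^2\sqrt n$, so $n<2^{32}m^4$. We then use a different instance, with $h$ classes of one agent each and $T=m$. Put $z_j=1-j/h$ and $\theta_{jt}=z_j+(t-\frac12)/(hm)$. Consider the $m^h>2^q$ vectors of $F$ given by
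$$\alpha_{n_0+j}=z_j+t_j/(hm),\qquad t_j\in\{1,\dots,m\}.$$
Two of them lie in the same member of the cover. Some threshold separates them and is at distance at least $1/(2hm)$ from both. By (1), this member has relative regret at least $1/(32h^3m^2)\ge2^{-98}m^{-14}$.

Since $m\le2^{3+32q/n}$ and $\kappa\ge1$, all three bounds are at least $c\,2^{-Cq/n}\kappa^{-2}$. □

## 7 The Trade-off

**Theorem 1.** *There are absolute constants $c,C>0$ such that, whenever $V\ge n^5$ and $(\log V)^2\le\min(n,q)$,*
$$c\,2^{-Cq/n}\left(\frac{\log(2+n/q)}{\log V}\right)^2\le\delta^*(n,q,V)\le C\,2^{-q/n}\left(\frac{\log(2+n/q)}{\log V}\right)^2 .$$

*Proof.* The hypotheses force $n\ge16$, so the lower bound is Proposition 3.

For the upper bound, suppose first that $\kappa<100$. Fold $A_0$ exactly $\lfloor q/n\rfloor$ times. By Lemmas 1 and 3, there are never more than $n$ extreme points, and the relative regret is at most $8\cdot2^{-q/n}=O(2^{-q/n}\kappa^{-2})$.

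Otherwise, run Algorithm 1 with
$$k=\lfloor\kappa/100\rfloor,\qquad m=\lceil4n/q\rceil,\qquad R=\max(0,\lfloor q/n\rfloor-3).$$
Since $\log(2m)\le4\log(2+n/q)$, we have $n^4(2m)^{4k}\le V^{4/5}V^{16/100}\le V$.

Moreover, $2n/m\le\min(q/2,2n)$ and $30k^2+6k\lceil\log n\rceil\le L^2/2\le\min(n,q)/2$. So cutting and merging use at most $\min(q,3n)$ queries, and the total is at most $q$. Finally, $k\ge\kappa/200$ and $2^{-R}\le16\cdot2^{-q/n}$. Proposition 2 gives the result. □

The case relevant to computation is that of a polynomial number of calls to the solver.

**Corollary 1.** *Fix $b\ge5$. Let $Q$ be the least $q$ such that $\delta^*(n,q,n^b)\le\delta$. There are $c_b,C_b,\delta_b>0$ such that, for all large $n$ and all $0<\delta\le\delta_b$,*
$$c_b\,n^{1-C_b\sqrt\delta}\log\Big(2+\frac1{\delta\log^2n}\Big)\le Q\le C_b\,n^{1-c_b\sqrt\delta}\log\Big(2+\frac1{\delta\log^2n}\Big).$$

*Proof.* Let $L=b\log n$ and $\xi=\sqrt\delta\,L$. The logarithmic factor in the statement is $\Theta(\log(2+\xi^{-2}))$.

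For $q=\lceil L^2\rceil$ and large $n$ we have $\kappa\le2b$, so $\delta^*$ is at least a positive constant. Taking $\delta_b$ below this constant gives $Q>L^2$, and Theorem 1 applies with $q=Q$. If $Q\le n$, it yields $\log(2+n/Q)=O(\xi)$, hence $\xi=\Omega(1)$ and $Q\ge n2^{-O(\xi)}$. If $Q>n$, it yields $2^{CQ/n}\ge c\,\xi^{-2}$, hence $Q=\Omega(n\log(2+\xi^{-2}))$. This proves the lower bound.

For the upper bound, fix a small $\varepsilon>0$ and a large $\xi_0$. If $\xi\ge\xi_0$, take $q=\lceil n2^{-\varepsilon\xi}\rceil$, which exceeds $L^2$ when $\delta_b$ is small and $n$ is large. Theorem 1 gives
$$\delta^*\le C(2+\varepsilon\xi)^2/L^2=C\delta\,(2/\xi+\varepsilon)^2\le\delta .$$
If $\xi<\xi_0$, then $n^{\sqrt\delta}=O(1)$. Take $q=\lceil C'n\log(2+\xi^{-2})\rceil$ with $C'$ large. Theorem 1 gives $\delta^*\le4C\,2^{-q/n}/L^2\le\delta$. □

**Example 2.** *Let $\delta=1/\log^3n$. Algorithm 1 with $m=n$, $R=0$ and $k=\lceil\sqrt{24/\delta}\,\rceil$ reaches relative regret $\delta$ with $O(\log^3n)$ queries. If at most $n^{100}$ extreme points are allowed, the optimal number of queries becomes $\Theta(n\log\log n)$. The two counts are exponentially far apart.*

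## 8 Conclusion

Queries and extreme points cannot be economized at the same time. For budgets $V\ge n^5$ with $(\log V)^2\le\min(n,q)$, Theorem 1 gives their rate of exchange. It also shows that, in the worst case and up to the constants of the theorem, tailoring the queries to the instance does not improve this rate.

The results are asymptotic. The constants have not been optimized, and we report no experiments. We have not determined the exact constant in the exponent of $2^{-q/n}$, nor the exact trade-off for $n\le V<n^5$, although Proposition 3 still applies in that range. Finally, Algorithm 1, like S2, compares fictitious utility vectors. It remains open how much more must be paid when only feasible knapsacks may be shown to the DM.

## References

Bárány, I., and Füredi, Z. 1987. Computing the volume is difficult. *Discrete & Computational Geometry* 2:319–326.

Benabbou, N., and Lust, T. 2019. An interactive polyhedral approach for multi-objective combinatorial optimization with incomplete preference information. In *Proceedings of SUM-19*.

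Bourdache, N., and Perny, P. 2019. Active preference learning based on generalized Gini functions: Application to the multiagent knapsack problem. In *Proceedings of AAAI-19*.

Boutilier, C.; Patrascu, R.; Poupart, P.; and Schuurmans, D. 2006. Constraint-based optimization and utility elicitation using the minimax decision criterion. *Artificial Intelligence* 170(8–9):686–713.

Bronshtein, E. M. 1976. ε-entropy of convex sets and functions. *Siberian Mathematical Journal* 17:393–398.

Carl, B., and Pajor, A. 1988. Gelfand numbers of operators with values in a Hilbert space. *Inventiones Mathematicae* 94:479–504.

Coffman, E. G., and Yannakakis, M. 1984. Permuting elements within columns of a matrix in order to minimize maximum row sum. *Mathematics of Operations Research* 9(3):384–390.

Cohen-Addad, V.; d'Orsi, T.; Gupta, A.; Guruganesh, G.; Lee, E.; Paes Leme, R.; Panigrahi, D.; Pittu, M. R.; Schneider, J.; and Woodruff, D. P. 2025. Combinatorial optimization using comparison oracles. arXiv:2511.15142.

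Deineko, V. G., and Woeginger, G. J. 2010. Pinpointing the complexity of the interval min-max regret knapsack problem. *Discrete Optimization* 7(4):191–196.

Kelner, O. 2020. Learning halfspaces with membership queries. arXiv:2012.10985.

Maubach, J. M. 1995. Local bisection refinement for n-simplicial grids generated by reflection. *SIAM Journal on Scientific Computing* 16(1):210–227.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Stanley, R. P. 1986. Two poset polytopes. *Discrete & Computational Geometry* 1:9–23.

Traxler, C. T. 1997. An algorithm for adaptive mesh refinement in n dimensions. *Computing* 59:115–137.

Wei, J.; Liu, J.; and Xu, H. 2026. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418.

Weymark, J. 1981. Generalized Gini inequality indices. *Mathematical Social Sciences* 1(4):409–430.
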